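# How many seeds beat the square root? Tight bounds for local spectral search in signed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Ordozgoiti and Gionis search for a polarized community in a signed graph by thresholding a spectral vector that is biased towards a set of seed nodes. If the target community has signed bipartiteness ratio at most $h$, their method returns a community of ratio $O(\sqrt h)$. We determine, up to constant factors, how far more seeds can improve this guarantee.

Suppose that the graph is simple, unweighted, connected and unbalanced, and that each node of the target is a seed independently with probability $1/k\le 1/2$. We show that the worst-case ratio of the optimally tuned method, at success probability $9/10$, is
$$\Theta\Big(\min\Big\{\sqrt h,\ hk^2\ln^2\Big(e+\frac1{hk^4}\Big)\Big\}\Big).$$
The square root can therefore be beaten exactly when the seed density is much larger than $h^{1/4}$. We also give the tight bound for every degeneracy $d\ge2$.

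The lower bound is unconditional. It holds simultaneously for all thresholds of all nonnegative combinations of lazy-walk powers of the $\pm1$ seed vector, including PageRank and the heat kernel. With edge weights, the square root is optimal for these methods even at density $1/2$. With adversarial seeds, it is optimal even when the seeds cover $99\%$ of the target's volume.

## 1 Introduction

In a signed graph, a polarized community consists of two groups that are friendly internally, hostile to each other, and loosely attached to the other nodes. The signed bipartiteness ratio $\beta$ measures how far two groups are from this ideal [4, 15].

Xiao, Ordozgoiti and Gionis [16] introduced the task of finding such a community from example members, called seeds. Their algorithm, PolarSeeds, solves a locally-biased eigenproblem and returns the best level set, or *sweep*, of the solution. It achieves ratio $O(\sqrt h)$ when a community of ratio $h$ contains the seeds.

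**Motivation.** This guarantee does not improve as seeds are added. Yet some improvement must be possible, because the problem is trivial when every member is a seed. Xiao et al. ask whether more seeds give better answers (their question Q3), and their experiments show that this need not happen. This leaves open how many seeds are enough, and whether better tuning or a different diffusion could manage with fewer.

**Contributions.** We answer both questions in the worst case over graphs. As in those experiments, seeds are drawn at random from the target. We include each node independently with probability $1/k\le1/2$. The table gives the best ratio that sweeps of diffusions can guarantee, up to constant factors.

| Graphs | Seeds | Worst-case ratio |
|---|---|---|
| simple, unweighted | random | $\min\{\sqrt h,\ hk^2\ln^2(e+1/(hk^4))\}$ |
| simple, unweighted, fixed degeneracy $\ge2$ | random | $\min\{\sqrt h,\ hk\ln(e+1/(hk^2))\}$ |
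| weighted | random | $\sqrt h$ |
| simple, unweighted | adversarial, $99\%$ of the volume | $\sqrt h$ |

Our main contribution is one construction that gives all four lower bounds. It defeats every diffusion at once, including one designed after seeing the graph, the seeds and the target.

We match the first two rows by a new analysis of PolarSeeds, which assumes nothing about the internal connectivity of the target. For example, on simple unweighted graphs a constant density of random seeds improves $O(\sqrt h)$ to $O(h\log^2(2/h))$, and both logarithms are necessary.

### 1.1 Related work

**Local spectral methods.** PolarSeeds extends the method of Mahoney, Orecchia and Vishnoi [12] to signed graphs. For a cluster $C$ of conductance $\phi$, Andersen, Chung and Lang [1] obtain conductance $O(\sqrt{\phi\log\mathrm{vol}(C)})$ from PageRank. Andersen and Lang [2] give guarantees of the square-root type for large and for random seed sets, which is the setting closest to ours. PageRank can do better under assumptions on internal connectivity [17] or expansion [9]. Our upper bound relies instead on the density of the seeds. Local algorithms for the bipartiteness ratio and for signed clustering appear in [11, 13].

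**Hard examples.** Guattery and Miller [8] used long paths to defeat spectral partitioning. Zhu, Lattanzi and Mirrokni [17] used them to show that their analysis of single-seed PageRank is tight. We use long paths for the same purpose. Chan, Kwok and Lau [6] use the noisy hypercube to show limitations of walk-based methods for finding small sets. These examples do not address random seeds spread throughout the target, and we know of no earlier tight bound for diffusions in terms of seed density.

**Flow methods.** Flow-based methods avoid the square root when the seeds overlap the target well [3, 14]. The $p$-norm flow diffusion of [7] interpolates between flow and spectral guarantees. These methods are nonlinear, and our lower bound does not apply to them.

## 2 Problem formulation

**Signed graphs.** A signed graph $G=(V,E)$ has a sign $\sigma_{uv}\in\{\pm1\}$ on each edge. Let $A$ be its signed adjacency matrix, $D$ its degree matrix, and $L=D-A$, so that
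$$x^TLy=\sum_{uv\in E}(x_u-\sigma_{uv}x_v)(y_u-\sigma_{uv}y_v).$$
Graphs are simple and unweighted unless stated otherwise. In a weighted graph, degrees and sums over edges include the weights. We write $\mathrm{vol}(U)=\sum_{u\in U}\deg(u)$, $\langle x,y\rangle=x^TDy$ and $\|x\|^2=\langle x,x\rangle$.

Let $\lambda_1$ be the smallest eigenvalue of $D^{-1}L$, with unit eigenvector $v_1$. Throughout, $G$ is connected and *unbalanced*, meaning that $\lambda_1>0$. A graph is *$d$-degenerate* if every subgraph has a node of degree at most $d$. We allow $d=\infty$.

**Measuring polarization.** A *community* is a nonzero vector $\chi\in\{-1,0,1\}^V$. Its two sides are $\chi^{-1}(1)$ and $\chi^{-1}(-1)$. If $C$ is its support, we put
$$\mathrm{cost}(\chi)=\sum_{uv\in E}|\chi_u-\sigma_{uv}\chi_v|,\qquad \beta(\chi)=\frac{\mathrm{cost}(\chi)}{\mathrm{vol}(C)}.$$
This is the normalization of [4], and it is within a factor $2$ of the one in [16]. Using $\chi$ as a test vector gives $\lambda_1\le2\beta(\chi)$.

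For $x\in\mathbb R^V$ and $\theta>0$, let $\chi^\theta_u=\mathrm{sgn}(x_u)$ if $|x_u|\ge\theta$, and let $\chi^\theta_u=0$ otherwise. The nonzero vectors $\chi^\theta$ are the *sweeps* of $x$. As in [16], a sweep need not contain every seed.

**Proposition 1** ([4, 15]; also [16, Proposition 1]). *Every $x\neq0$ has a sweep of ratio at most $\sqrt{2x^TLx/x^TDx}$.*

*Switching* a set $U$ negates the edges leaving $U$ and all vector entries on $U$. It preserves costs and commutes with all the operations below. We may therefore always take the target to be $\chi=1_C$. Conversely, our examples can be switched to have two nonempty sides.

**Seed nodes.** Given a target $\chi$ and seeds $S\subseteq C$, the seed vector $s$ equals $\chi$ on $S$ and $0$ elsewhere. Seeds are *random at rate $1/k$* if each node of $C$ belongs to $S$ independently with probability $1/k$.

**Local spectral vectors and diffusions.** PolarSeeds returns the best sweep of an optimal solution to the following problem. We consider exact solutions.

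**Problem** (LocalPolar [16]). *Given $s$ and $\kappa\in[0,1]$, minimize $x^TLx$ subject to $\|x\|=1$ and $\langle x,s\rangle\ge\kappa\|s\|$.*

Let $W=\frac12(I+D^{-1}A)$. A *diffusion* of $s$ is a finite sum $\sum_tc_tW^ts$ with all $c_t\ge0$, or a limit of such sums. Examples are the heat kernel $e^{-tD^{-1}L}s$ and the vectors
$$x_\alpha=(L-\alpha D)^{-1}Ds,\qquad \alpha<\lambda_1 .$$
For $\alpha<0$, the vector $x_\alpha$ is signed, degree-normalized PageRank, up to scaling. The next claim is a form of the solution characterization in [12, 16].

**Claim 1.** *Let $s\ne0$. Each $x_\alpha$ is a diffusion, and $x_\alpha/\|x_\alpha\|$ is the unique optimum of LocalPolar for some $\kappa$. If $\lambda_1$ is simple and $\langle s,v_1\rangle\neq0$, then for every $\kappa$, every optimum is a diffusion up to sign.*

*Proof.* The spectrum of $W$ lies in $[0,1-\lambda_1/2]$, so $x_\alpha=\sum_t2^t(2-\alpha)^{-t-1}W^ts$.

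Put $\hat x=x_\alpha/\|x_\alpha\|$. The matrix $L-\alpha D$ is positive definite, and $\langle y,s\rangle=y^T(L-\alpha D)x_\alpha$. By Cauchy–Schwarz, $\hat x$ uniquely minimizes $y^T(L-\alpha D)y$ subject to $\langle y,s\rangle\ge\langle\hat x,s\rangle$. On unit vectors this objective is $y^TLy-\alpha$. So $\hat x$ is the unique optimum for $\kappa=\langle\hat x,s\rangle/\|s\|$.

For the last statement, choose the sign of $v_1$ so that $\kappa_0=\langle v_1,s\rangle/\|s\|>0$. As $\alpha$ runs from $-\infty$ to $\lambda_1$, the vector $\hat x$ moves continuously from $s/\|s\|$ to $v_1$. This covers every $\kappa\in(\kappa_0,1)$. For $\kappa=1$ the optimum is $s/\|s\|$, and for $\kappa\le\kappa_0$ it is $\pm v_1$. ∎

## 3 Theoretical analysis

Let $0<h\le1$, $k\ge2$ and $d\in\{2,3,\dots,\infty\}$. Define
$$\mu(a)=a\min\{a,d\},\qquad \Lambda=\ln\Big(e+\frac1{h\,\mu(k)^2}\Big),\qquad \Psi=\min\{\sqrt h,\ h\,\mu(k\Lambda)\}.$$
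In a $d$-degenerate graph, $a$ nodes span at most $\mu(a)$ edges. Also $\mu(ta)\le t^2\mu(a)$ for $t\ge1$. All constants hidden by $O$ and $\Omega$ are absolute, and we have not tried to optimize them.

**Theorem 1** (Lower bound). *For all $h,k,d$ as above there are simple, unweighted, $d$-degenerate signed graphs $G_1,G_2,\dots$, each with a target of ratio at most $h$, with the following property. For random seeds at rate $1/k$, with probability tending to $1$ along the sequence, every sweep of every diffusion of $s$ has ratio $\Omega(\Psi)$. On the same event, this also holds for every optimum of LocalPolar and every $\kappa$, and $\mathrm{vol}(C)\le2k\,\mathrm{vol}(S)$.*

The last inequality makes the target feasible for the discrete problem of [16] with volume parameter $2k$.

**Theorem 2** (Matching guarantee). *There is an absolute constant $c_0>0$ for which the following holds. Let $G$ be simple, unweighted, connected, unbalanced and $d$-degenerate. Let $\beta(\chi)\le h$, and let the seeds be random at rate $1/k$. Put $a=\lceil32k\Lambda\rceil$ and $m=\mu(a)$.*

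1. *If $hm^2\le c_0$, take $\alpha=-1/(8m)^2$. With probability at least $9/10$, the vector $x_\alpha$ has a sweep of ratio $O(hm)$ that differs from $\chi$ on a set of volume $O(hm^2)\,\mathrm{vol}(C)$.*
2. *Otherwise take $\kappa=0$. Every optimum of LocalPolar then has a sweep of ratio at most $2\sqrt h$.*

*In both cases PolarSeeds, with the corresponding $\kappa$, achieves ratio $O(\Psi)$ with probability at least $9/10$.*

**Theorem 3** (Weights and adversarial seeds). *For every $0<h\le1$, in each of the following settings there are arbitrarily large instances with a target of ratio at most $h$ on which every sweep of every diffusion, and of every optimum of LocalPolar, has ratio $\Omega(\sqrt h)$.*

1. *The graph is weighted, and the seeds are random at a given rate $1/k\le1/2$. The conclusion holds with probability tending to $1$.*
2. *The graph is simple, unweighted and $2$-degenerate, and $S$ is a fixed set with $\mathrm{vol}(S)\ge0.99\,\mathrm{vol}(C)$.*

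Both bounds come from one trade-off. A dense group of about $k\Lambda$ nodes, of volume $m$, may receive no seed. If it hangs at the end of a path of length about $m$, a diffusion needs about $m^2$ steps to fill it. In that time, a single edge leaving the target can fill an outside structure whose inclusion costs about $m$ edges. The lower bound also has to stop a mixture of time scales from escaping this conflict.

### 3.1 Proof of Theorem 1

**The construction.** Fix $\varepsilon=10^{-12}$, $R=10^{15}$ and $m_0=2/\varepsilon$. The inputs are:

- a connected graph $K$ with positive integer weights, $a$ nodes and volume $m\ge m_0$;
- numbers $\eta\in(0,1]$ and $0<h\le\eta/m^2$.

Put
$$H=\lceil1/h\rceil,\qquad w=\lfloor\varepsilon m\rfloor,\qquad \ell=200w,\qquad N=\lceil m/\eta\rceil .$$
Note that $15\ell\le m$ and $m^2/\eta\le H$.

A *negative cycle at $u$* is an even cycle through $u$ whose other nodes are new. Its node opposite to $u$ is its *sink*. One of the two edges at the sink is negative. All other edges in the construction are positive.

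The graph $G_n$ consists of $n$ identical units that share one node $o$, the *hub*. Each unit has three parts.

1. There are $R^2H$ triangles through $o$, otherwise disjoint.
2. There is a *decoy* $b$, adjacent to $o$, with $w$ negative cycles of length $2\ell$ at $b$.
3. There is a *satellite*, which consists of a center $q$ together with:
   - $w$ internally disjoint paths of length $m$ from $q$ to $o$, called *cables*;
   - $RH$ leaves adjacent to $q$;
   - one negative cycle of length $4$ at $q$;
   - $N$ copies of $K$, called *traps*, each joined to $q$ by a path of length $\ell$, called its *stem*.

We do not count $o$ as a node of any satellite. Let $T$ be the set of triangle nodes other than $o$, and let $Z$ be the set of sinks. The target is $1_C$, where $C$ omits the decoys and the new nodes of the negative cycles.

In one unit, the triangle edges contribute $6R^2H$ to the volume and the leaf edges contribute $2RH$. The remaining edges contribute
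$$2+4w\ell+2wm+8+N(m+2\ell)\le7H.$$
Hence
$$\mathrm{vol}(V)\le7R^2Hn,\qquad \deg(o)\ge2R^2Hn,\qquad \mathrm{vol}(C)\ge6R^2Hn. \tag{1}$$
Three edges per unit leave $C$, and no negative edge lies inside $C$. So $\beta(1_C)\le h$. The graph is connected, and its negative cycles make it unbalanced.

If $K$ is simple, unweighted and $d$-degenerate, then so is $G_n$. Indeed, after deleting the nodes of degree at most $2$, only subgraphs of the traps and a forest on the hub, decoys and centers remain.

**Proposition 2.** *Suppose that either*

*(a) $\eta=(1-1/k)^a$ and the seeds are random at rate $1/k$, or*

*(b) $\eta=1$ and $S=T\cup\{o\}$.*

*Then every sweep of every diffusion, and of every optimum of LocalPolar, has ratio $\Omega(hm)$. In case (a) this holds with probability tending to $1$ as $n\to\infty$, on an event on which also $\mathrm{vol}(C)\le2k\,\mathrm{vol}(S)$.*

We first remove the signs. Let $X_t$ be the lazy random walk on the underlying unsigned graph, killed when it reaches $Z$. Let $P$ be its transition matrix on $V\setminus Z$. After the walk is killed, we set $s(X_t)=0$.

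**Claim 2.** *For $s=1_S$ with $\emptyset\ne S\subseteq C$, the vector $W^ts$ vanishes on $Z$, and $(W^ts)_v=\mathbb E_v\,s(X_t)$ for $v\notin Z$. Moreover, $\lambda_1$ is simple and $\langle s,v_1\rangle\ne0$.*

*Proof.* Let $\mathcal S$ be the space of vectors that vanish on $Z$ and agree on the two arms of each negative cycle. It contains $s$. When $W$ is applied to a vector in $\mathcal S$, the two contributions at each sink cancel. At the other nodes $W$ acts as $P$, because every negative edge meets a sink. Thus $\mathcal S$ is invariant, and the first statement follows.

The orthogonal complement of $\mathcal S$ is also invariant. Its vectors are supported on the new nodes of the negative cycles. Their Rayleigh quotients are at least the first eigenvalue of a path of length $2\ell$ with zero boundary values, which is
$$1-\cos\frac{\pi}{2\ell}\ge\frac1{2\ell^2}>2h\ge\lambda_1 .$$
So the $\lambda_1$-eigenspace lies in $\mathcal S$. The matrix $P$ is nonnegative and irreducible. Its Perron vector is positive and unique, hence symmetric on each cycle. It therefore spans that eigenspace. ∎

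Let $\tau$ be the hitting time of $o$, with $\tau=\infty$ if the walk is killed first. Let $\zeta$ be the minimum of $\tau$ and the killing time. Fix a decoy $b$ and a trap $K$, and let $u$ be the stem node adjacent to $K$. Let $\pi$ be the degree-proportional distribution on $K$. Define
$$\Gamma_t=\Pr\nolimits_b(X_t\in T),\qquad \Delta_t=\Pr\nolimits_\pi\big(t<\zeta,\ X_t\notin K\cup\{u,q\}\big).$$
The next two claims compare a trap with a decoy *at every time $t$*. Their proofs are in the Appendix.

**Claim 3.** *For every trap node $v$, every $S\subseteq C$ and every $t\ge0$,*
$$\mathbb E_v[s(X_t);\,\tau\le t]\le0.01\,\mathbb E_b\,s(X_t).$$

**Claim 4.** *For every $t\ge0$, we have $\Delta_t\le0.85\,\Gamma_t$.*

Claim 4 explains the design. At short times the walk is stuck in the trap. At intermediate times it spends about half of its time at $q$, whereas a walk on the triangles spends only a third of its time at $o$. At long times the negative cycle at $q$ has killed it.

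Call a trap *low* for a vector $x$ if it contains a node $v$ with $x_v\le x_b$.

**Claim 5.** *In case (b), and with probability tending to $1$ in case (a), every diffusion $x$ has the following properties. It is nonnegative, vanishes on $Z$, and takes the same value at all decoys. At least $10^{-5}n$ satellites contain at least $w$ low traps each.*

*Proof.* These properties define a closed set of vectors, so it suffices to consider finite sums $x=\sum_tc_tW^ts$. The first three follow from Claim 2, since the decoys are identical and reach $C$ only through $o$.

For a trap node $v$, put $y_v=\sum_tc_t\Pr_v(t<\zeta,\,X_t\in S)$. This depends only on the seeds in the satellite of $v$. By Claim 3,
$$x_v\le y_v+0.01\,x_b. \tag{2}$$
In case (b) we have $y_v=0$, so all $N\ge w$ traps of every satellite are low.

In case (a), write $p=1/k$. The *pattern* of a satellite is its set of seeds. The number of possible patterns does not depend on $n$. By the law of large numbers, the following event $\mathcal E$ has probability tending to $1$:

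- $|S\cap T|\ge0.99\,p|T|$;
- every pattern occurs in at least half its expected number of satellites.

The event $\mathcal E$ does not involve the coefficients $c_t$. Assume it holds, fix any coefficients, and put $\Gamma=\sum_tc_t\Gamma_t$. By symmetry, a walk from $b$ is equally likely to be at each node of $T$. Hence
$$x_b\ge0.99\,p\,\Gamma. \tag{3}$$

Call a trap *empty* if $K\cup\{u\}$ contains no seed. Call it *faint* if it is empty and $\sum_v\pi_vy_v\le0.95\,p\,\Gamma$. By (2) and (3), every faint trap is low. For the fixed coefficients, the number of faint traps in a satellite is a function of its pattern.

Draw a fresh pattern, conditioned on $q$ not being a seed. The number of empty traps is binomial, with mean $N\eta(1-p)\in[m/2,2m]$. Given that a trap is empty, Claim 4 gives
$$\mathbb E\sum_v\pi_vy_v\le p\sum_tc_t\Delta_t\le0.85\,p\,\Gamma .$$
By Markov's inequality, the trap is then faint with probability at least $1/10$. (If $\Gamma=0$, it is faint with probability $1$.)

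The number $Y$ of faint traps thus satisfies $\mathbb EY\ge m/20$ and $\mathbb EY^2\le6m^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge m/40)\ge1/9600$. The conditioning has probability at least $1/2$, and $w\le m/40$. So the patterns with at least $w$ faint traps have total probability at least $1/19200$. On $\mathcal E$, they occur in at least $n/38400$ satellites. ∎

*Proof of Proposition 2.* By Claims 1 and 2, it suffices to treat diffusions. By Claim 5, a sweep has the form $1_U$, where $U=\{v:x_v\ge\theta\}$ is disjoint from $Z$. Its cost is at least the number of edges leaving $U$.

**Case 1: $o\in U$ and $b\in U$.** All decoys lie in $U$. Each of their $nw$ negative cycles contains an edge leaving $U$.

**Case 2: $o\in U$ and $b\notin U$.** Consider a satellite with at least $w$ low traps. Each of these traps has a node outside $U$. If $q\in U$, an edge leaves $U$ in each such trap or in its stem. If $q\notin U$, an edge leaves $U$ in each of the $w$ cables. In total, at least $10^{-5}nw$ edges leave $U$.

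**Case 3: $o\notin U$.** Each connected component of $U$ lies in one unit. If it contains a decoy or a center, then at least $w$ edges leave it, and its volume is at most $7R^2H$. Otherwise at least one edge leaves it, and its volume is at most $2m\le H/w$.

By (1), in every case $\beta(1_U)\ge10^{-5}w/(7R^2H)=\Omega(hm)$. Finally, on $\mathcal E$ we have $\mathrm{vol}(S)\ge3.96\,R^2Hn/k\ge\mathrm{vol}(C)/(2k)$. ∎

*Proof of Theorem 1.* For a real $a'\ge1/2$, put $a=\lceil a'\rceil+m_0$. Build $K$ on the nodes $1,\dots,a$ by joining node $i$ to the first $\min\{i-1,d\}$ nodes. This graph is connected and $d$-degenerate, and its volume $m$ lies in $[\mu(a)/2,\,2\mu(a)]$. Hence
$$m\ge m_0,\qquad m=\Theta(\mu(a')),\qquad \eta=(1-1/k)^a\ge e^{-2a/k}=\Omega(e^{-2a'/k}).$$
Apply Proposition 2(a) with $\min\{h,\eta/m^2\}$ in place of $h$. The resulting lower bound is
$$\Omega\Big(\min\Big\{h\,\mu(a'),\ \frac{e^{-2a'/k}}{\mu(a')}\Big\}\Big). \tag{4}$$

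Let $\xi=h\mu(k)^2$. If $\xi\ge1$, choose $a'\in[1,k]$ with $\mu(a')=h^{-1/2}$. Then (4) is $\Omega(\sqrt h)$.

If $\xi<1$, choose $a'=k\Lambda/4$. Since $\xi\le(1+e)e^{-\Lambda}$,
$$h\,\mu(a')^2\le\xi\Lambda^4=O(e^{-\Lambda/2})=O(e^{-2a'/k}).$$
So (4) is $\Omega(h\mu(a'))=\Omega(h\mu(k\Lambda))$. ∎

### 3.2 Proof of Theorem 2

Part 2 follows from Proposition 1 and $\lambda_1\le2h$. The final assertion follows from the two parts, Claim 1 and $m=\Theta(\mu(k\Lambda))$. We prove part 1.

Switch so that $\chi=1_C$, and put
$$\nu=\mathrm{vol}(C),\qquad M=8m,\qquad \gamma=M^{-2},\qquad \tilde s=ks,\qquad x=\gamma(L+\gamma D)^{-1}D\tilde s .$$
Then $x$ is a positive multiple of $x_\alpha$, and $\mathbb E\tilde s=1_C$. The series $x=\gamma\sum_t(1+\gamma)^{-t-1}(D^{-1}A)^t\tilde s$ shows that $\mathbb E|x_u|\le1$ for all $u$.

Let $F$ be the set of edges with $\chi_u\ne\sigma_{uv}\chi_v$, so that $|F|\le h\nu$. Consider the graph on $C$ formed by the positive edges inside $C$. Each of its components meets $F$, because $G$ is connected and unbalanced. Discard the components with fewer than $M$ edges; there are at most $2|F|$ of them.

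Call the remaining graph $G_0$ and its node set $C_0$. Write $\deg_0$, $D_0$ and $L_0$ for its degrees and matrices, extended by zero. Then
$$\mathrm{vol}(C\setminus C_0)\le\sum_{v\in C}\big(\deg(v)-\deg_0(v)\big)\le2|F|+4M|F|\le5M|F|. \tag{5}$$

On $C_0$, let $Q=\gamma(L_0+\gamma D_0)^{-1}D_0$. This is the PageRank matrix of $G_0$, and its rows are probability distributions. We show that no row concentrates on few nodes. The statement is in the spirit of the Barnes–Feige bound on the number of nodes visited by a short walk [5].

**Claim 6.** *If $u\in C_0$, $U\subseteq C_0$ and $|U|\le a$, then $\sum_{v\in U}Q_{uv}\le3/4$.*

*Proof.* We work in $G_0$. The vector $g_v=Q_{uv}/\deg_0(v)$ is nonnegative and satisfies $(L_0+\gamma D_0)g=\gamma1_u$. Sum this equation over $\{v':g_{v'}\ge g_v\}$. The total drop of $g$ along the edges leaving that set is at most $\gamma$. In particular,
$$\sum_{v'\sim v}(g_v-g_{v'})_+\le\gamma\qquad\text{for every }v. \tag{6}$$

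Take a connected subgraph with $M$ edges that contains a maximizer of $g$. By (6), $g\ge g_{\max}-M\gamma$ on its nodes, and these nodes have total degree at least $2M$. Since $\sum_v\deg_0(v)g_v=1$, we get $g_{\max}\le3/(2M)$.

Write $z=\sum_{v\in U}Q_{uv}=\sum_{v\in U}\sum_{v'\sim v}g_v$. The at most $m$ edges inside $U$ contribute at most $2m\,g_{\max}\le3/8$. By (6), the edges leaving $U$ contribute at most
$$\sum_{v'\notin U}\deg_0(v')g_{v'}+a\gamma\le1-z+\tfrac1{64}.$$
Hence $2z\le1+\frac38+\frac1{64}$. ∎

Put $y=Q\tilde s$ on $C_0$ and $y=0$ elsewhere, so that $y\ge0$ and $\mathbb Ey=1_{C_0}$. Define the exceptional set
$$B=(C\setminus C_0)\ \cup\ \{u\in C_0:y_u<\tfrac18\}\ \cup\ \{u:|x_u-y_u|>\tfrac1{32}\}.$$

**Claim 7.** $\mathbb E\,\mathrm{vol}(B)\le194M^2h\nu$.

*Proof.* By (5), the first set has volume at most $M^2h\nu$.

For $u\in C_0$, fewer than $a$ nodes $v$ have $Q_{uv}>1/a$. The other nodes contribute independent terms in $[0,k/a]$ to $y_u$. By Claim 6, their total mean is at least $1/4$. The Chernoff bound gives
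$$\Pr(y_u<1/8)\le e^{-a/(32k)}\le e^{-\Lambda}\le h\mu(k)^2\le hM^2 .$$
So the second set has expected volume at most $M^2h\nu$.

For the third set, note that $(L+\gamma D)(x-y)=r$, where
$$r=\gamma(D-D_0)(\tilde s-y)-(L-L_0)y .$$
Only edges of $F$ contribute to $(L-L_0)y$. With (5), this gives $\mathbb E\|r\|_1\le10\gamma M|F|+4|F|\le6|F|$.

Every vector $z$ satisfies $\mathrm{sgn}(z)^TLz\ge0$. Taking $z=x-y$ gives $\gamma\sum_u\deg(u)|x_u-y_u|\le\|r\|_1$. So the third set has expected volume at most $192M^2h\nu$. ∎

Choose $\theta$ uniformly in $(1/32,3/32)$. By the definition of $B$, the thresholded vector $\chi^\theta$ of $x$ agrees with $\chi$ outside $B$.

**Claim 8.** $\mathbb E\,\mathrm{cost}(\chi^\theta)\le251Mh\nu$, *where the expectation is over $S$ and $\theta$.*

*Proof.* Let $f=\mathbb E_\theta\chi^\theta$. Then $f_u=\psi(x_u)$ for an odd, nondecreasing, $16$-Lipschitz function $\psi$. Each threshold function is also odd and nondecreasing. Therefore
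$$\mathbb E_\theta\,\mathrm{cost}(\chi^\theta)=\sum_{uv\in E}|f_u-\sigma_{uv}f_v|,\qquad f^TLf\le16\,f^TLx. \tag{7}$$

Since $Lx=\gamma D(\tilde s-x)$,
$$f^TLx=\chi^TLx+\gamma\sum_{u\in B}\deg(u)(f_u-\chi_u)(\tilde s_u-x_u).$$
The first term has expectation at most $2\,\mathrm{cost}(\chi)\le2h\nu$, because $\mathbb E|x_u|\le1$. For $u\notin C$, the product $(f_u-\chi_u)(\tilde s_u-x_u)$ equals $-f_ux_u\le0$. For $u\in C$, it is at most $(1-f_u)x_u\le3/32$. Claim 7 now gives
$$\mathbb E\,f^TLf\le16\big(2+\tfrac3{32}\cdot194\big)h\nu=323\,h\nu .$$

The sum in (7) has at most $|F|+\mathrm{vol}(B)$ nonzero terms, which is at most $195M^2h\nu$ in expectation. By Cauchy–Schwarz, its expectation is at most $\sqrt{195\cdot323}\,Mh\nu\le251Mh\nu$. ∎

By Markov's inequality, with probability at least $9/10$ both $\mathrm{vol}(B)$ and $\mathrm{cost}(\chi^\theta)$ are at most $20$ times the bounds in Claims 7 and 8. If $c_0$ is small enough, then $\mathrm{vol}(B)\le\nu/2$. The support of $\chi^\theta$ then has volume at least $\nu/2$, and $\beta(\chi^\theta)=O(hm)$. This proves Theorem 2. ∎

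### 3.3 Proof of Theorem 3

Let $m$ be the least even integer with $m\ge\max\{m_0,h^{-1/2}\}$. We use the construction with $\eta/m^2\le h$ in place of $h$.

For part 1, let $K$ be a single edge of weight $m/2$. Then $\eta=(1-1/k)^2\ge1/4$, and Proposition 2(a) gives the bound $\Omega(\eta/m)=\Omega(\sqrt h)$.

For part 2, let $K$ be a path with $m/2$ edges and let $\eta=1$. Proposition 2(b) gives the same bound. The seeds satisfy $\mathrm{vol}(S)/\mathrm{vol}(C)\ge6R^2/(6R^2+2R+7)>0.99$. ∎

## 4 Conclusion

On simple unweighted graphs, random seeds improve the worst-case guarantee of PolarSeeds exactly when their density is much larger than $h^{1/4}$. For fixed degeneracy the threshold is $h^{1/2}$. At every density up to $1/2$, a suitably tuned PolarSeeds is worst-case optimal among sweeps of diffusions, up to a constant factor.

Methods outside this class can do better, as the standard minimum-cut approach shows (compare [3]). Minimizing $\sum_{uv}|x_u-\sigma_{uv}x_v|$ over $x\in[-1,1]^V$ with $x=s$ on $S$ is a linear program. Some sweep of its solution contains the seeds and costs at most $\mathrm{cost}(\chi)$. On the instances of Theorem 1, its ratio is therefore at most $2kh$. For $d=\infty$ and $k=h^{-1/4}$, this is $O(h^{3/4})$, while every diffusion gives $\Omega(h^{1/2})$.

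Three questions remain.

(i) Can degree-dependent seed weights, or filters with negative coefficients, improve on $\Psi$?

(ii) Our examples have nodes of large degree. Is the logarithm necessary for all diffusions on bounded-degree graphs?

(iii) What is the tight bound if the sweep must contain every seed?

## A Appendix

### A.1 Estimates for the killed walk

Put $\delta=1/(R^2H)$ and $\omega_t=\min\{1,\sqrt t/w\}$. Note that $225\ell^2\le H\le\varepsilon/\delta$. We use three standard facts about reversible walks [10].

- **(F1)** A walk started from the degree-proportional distribution on a set $U$ lies in a set $Y$ at time $t$ with probability at most $\mathrm{vol}(Y)/\mathrm{vol}(U)$.
- **(F2)** Suppose that a node is joined to absorbing nodes by internally disjoint unweighted paths, and that its other branches are dead ends. A walk from this node is absorbed through each path with probability proportional to the inverse of that path's length.
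- **(F3)** In a connected graph of volume $\nu$ with weights at least $1$, the expected time for the lazy walk to go from $u$ to $v$ is at most $2\nu\,\mathrm{dist}(u,v)$. This follows from the commute-time identity.

**Lemma 1** (Hub). *For all $t\ge0$, we have $P^t(o,o)\ge\frac18e^{-\delta t}$. The probability $\rho_t=\Pr_o(X_t\in T)$ is at least $\frac1{20}e^{-\delta t}$ for $t\ge1$, and at least $0.62$ for $2\le t\le\varepsilon/\delta$.*

*Proof.* Let $g(v)=\Pr_v(\tau<\infty)$. Then $Pg=g$ away from $o$. The quantity $1-g$ is $0$ on $T$, at most $1$ at each decoy, and at most $1/m$ at each cable node adjacent to $o$. Hence
$$(Pg)(o)\ge1-\frac{2n}{2\deg(o)}\ge1-\delta/2 .$$
So $Pg\ge(1-\delta/2)g$, and a walk from $o$ survives $t$ steps with probability at least $(P^tg)(o)\ge e^{-\delta t}$.

By reversibility, Cauchy–Schwarz and (1),
$$P^{2j}(o,o)=\deg(o)\sum_v\frac{P^j(o,v)^2}{\deg(v)}\ge\frac{\deg(o)}{\mathrm{vol}(V)}e^{-2\delta j}\ge\frac14e^{-2\delta j}.$$
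By laziness, odd times lose at most a factor $2$. A step from $o$ enters $T$ with probability at least $(1-\varepsilon)/2$, which gives the first bound on $\rho_t$.

Let $t\le\varepsilon/\delta$. The walk has been killed with probability at most $\varepsilon$. By (F1), it is alive outside $T\cup\{o\}$ with probability at most $(2R+7)/(2R^2)\le\varepsilon$. A step from $T$ stays in $T$ with probability $3/4$. Therefore
$$\rho_{t+1}\ge\tfrac34\rho_t+\tfrac12(1-\rho_t-3\varepsilon)=\tfrac12+\tfrac14\rho_t-\tfrac32\varepsilon .$$
Two applications give $\rho_t\ge\frac58-2\varepsilon$ for $2\le t\le\varepsilon/\delta$. ∎

**Lemma 2** (Decoy).

1. *For $t\ge1$, we have $P^t(b,o)\ge10^{-3}\omega_te^{-\delta t}$.*
2. *For $t\ge2$, we have $\Gamma_t\ge10^{-3}\omega_te^{-\delta t}$.*
3. *For $225\ell^2\le t\le\varepsilon/\delta$, we have $\Gamma_t\ge0.6$.*

*Proof.* For an integer $1\le r\le\ell$, let $\tau_r$ be the first time that the walk from $b$ reaches $o$, or reaches distance $r$ from $b$ on a cycle. By (F2), it stops at $o$ with probability $r/(r+2w)$.

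Consider the function equal to $2(r^2-i^2)$ at distance $i$ from $b$ along the cycles, and to $0$ at $o$. Before $\tau_r$, it decreases in expectation by at least $1$ per step. So $\mathbb E_b\tau_r\le2r^2$.

Before $\tau_r$, the probability of stopping at $o$ is largest at $b$, because every route to $o$ passes through $b$. By the Markov property,
$$\mathbb E_b[\tau_r;\,X_{\tau_r}=o]=\sum_{j\ge0}\Pr\nolimits_b(\tau_r>j,\ X_{\tau_r}=o)\le2r^2\,\frac r{r+2w}.$$
Markov's inequality now gives
$$\Pr\nolimits_b(\tau\le t)\ge\frac r{r+2w}\Big(1-\frac{2r^2}t\Big).$$

Taking $r=\ell$ shows that $\Pr_b(\tau\le t)\ge0.98$ for $t\ge200\ell^2$. Taking $r=\min\{w,\lfloor\sqrt t/2\rfloor\}$ shows that $\Pr_b(\tau\le t)\ge\omega_t/24$ for $t\ge4$. The latter bound also holds for $1\le t\le3$, since the first step reaches $o$ with probability $1/(4w+2)$.

Now apply Lemma 1 from time $\tau$. For parts 1, 2 and 3, use the events $\tau\le t$, $\tau\le t-1$ and $\tau\le t-2$, respectively. Part 2 uses $\omega_{t-1}\ge\omega_t/2$, and part 3 uses $0.98\cdot0.62>0.6$. ∎

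**Lemma 3** (Satellite). *For every trap node $v$ and every $t\ge0$,*
$$\Pr\nolimits_v(\zeta>t)\le2e^{-R\delta t/30},\qquad \Pr\nolimits_v(\tau<\infty)\le\varepsilon,\qquad \Pr\nolimits_v(\tau\le t)\le t/m^2 .$$

*Proof.* Delete $q$ and the sink from the satellite. Take one remaining component with its incident edges, and identify their outer endpoints. The resulting graph has volume at most $3m$ and diameter at most $2m$. By (F3), a walk from any satellite node reaches $\{q,o\}\cup Z$ in expected time at most $12m^2\le12H$.

Next apply (F3) to the whole satellite, with $o$ identified with the sink. This gives $\mathbb E_q\zeta\le4(2R+7)H$. So $\mathbb E\zeta\le9RH$ from every satellite node. Markov's inequality, applied to successive blocks of $18RH$ steps, gives the first bound.

A walk from $v$ must visit $q$ before $o$. By (F2), it then reaches $o$ with probability $(w/m)/(1+w/m)\le\varepsilon$.

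Finally, consider the function equal to $i^2$ at distance $i$ from $q$ along a cable, and to $0$ elsewhere in the satellite. It starts at $0$, equals $m^2$ at $o$, and increases in expectation by at most $1/2$ per step before $\zeta$. This gives the third bound. ∎

### A.2 Proof of Claim 3

Let $f(t)=\mathbb E_o\,s(X_t)\ge0$. For $1\le j\le t$, we have $\mathbb E_b\,s(X_t)\ge P^j(b,o)f(t-j)$. By Lemma 2,
$$\mathbb E_v[s(X_t);\tau\le t]=\sum_{j=1}^t\Pr\nolimits_v(\tau=j)f(t-j)\le10^3\;\mathbb E_b\,s(X_t)\;\mathbb E_v\Big[\frac{e^{\delta\tau}}{\omega_\tau};\,\tau<\infty\Big].$$
Since $\delta w^2\le1$, we have $e^{\delta\tau}/\omega_\tau\le e\,w\,\tau^{-1/2}+e^{\delta\tau}$.

The third bound of Lemma 3 gives
$$\mathbb E_v\,\tau^{-1/2}\le\int_0^\infty\min\{1,(mz)^{-2}\}\,dz=\frac2m .$$
The first bound gives $\mathbb E_ve^{2\delta\zeta}\le1+4/(R/30-2)\le4$. When $\tau$ is finite it equals $\zeta$. So the second bound and Cauchy–Schwarz give $\mathbb E_v[e^{\delta\tau};\tau<\infty]\le2\sqrt\varepsilon$.

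The claim follows because $10^3(2e\varepsilon+2\sqrt\varepsilon)<0.01$. ∎

### A.3 Proof of Claim 4

For $t\le1$, the walk is still in $K\cup\{u\}$, so $\Delta_t=0$.

**Case 1: $2\le t\le225\ell^2$.** Put $r=\lceil\sqrt t/15\rceil\le\ell$. Let $g$ equal $1$ on $K$, decrease linearly to $0$ along the first $r$ edges of the stem, and vanish elsewhere. Then $\langle g,(I-P)g\rangle=1/(2r)$ and $\|g-1_K\|^2\le2r$.

The operator $P$ is self-adjoint with spectrum in $[0,1]$. So $0\preceq I-P^t\preceq I$ and $I-P^t\preceq t(I-P)$. Therefore
$$\Delta_t\le\frac{\langle1_K,(I-P^t)1_K\rangle}{\mathrm{vol}(K)}\le\frac{2t\langle g,(I-P)g\rangle+2\|g-1_K\|^2}{m}\le\frac{t/r+4r}m\le\frac{19\sqrt t}m .$$
Since $\sqrt t\le3000w$ and $w\le\varepsilon m$, this is at most $57000\,\varepsilon\,\omega_t$. Lemma 2 gives $\Gamma_t\ge10^{-3}\omega_t/e$, which suffices.

**Case 2: $225\ell^2\le t\le\varepsilon/\delta$.** A walk counted by $\Delta_t$ is in one of three places.

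- It is in its own stem. By (F1), this has probability at most $2\ell/m\le400\varepsilon$.
- It is at a leaf of $q$. This has probability at most $1/2$, because from any position the next lazy step ends at such a leaf with probability at most $1/2$.
- It is elsewhere in the satellite, in a set of volume at most $7H$ that can be reached only through $q$. By (F1), applied from the first visit to $q$, this has probability at most $7/R$.

Hence $\Delta_t\le0.51=0.85\cdot0.6\le0.85\,\Gamma_t$.

**Case 3: $t\ge\varepsilon/\delta$.** Here $\omega_t=1$. Lemmas 2 and 3 give
$$\frac{\Delta_t}{\Gamma_t}\le2000\,e^{-(R/30-1)\delta t}\le2000\,e^{-33}<0.85 .\qquad∎$$
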